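\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ea}{\epsilon_{\mathrm{approx}}}

\title{A Short Proof of the Sample Complexity Bound for Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaur et al.\ (2025) state that, under a Polyak--\L{}ojasiewicz condition, stochastic gradient descent trains a flow matching network of width $W$ and depth $D$ in dimension $d$ to excess loss $\epsilon^2$ from $\cO(W^{2D-2}d^2\epsilon^{-4}\log(2/\delta))$ samples. We give a short, self-contained proof. Its probabilistic part is one telescoping sum and two applications of Markov's inequality, with no empirical minimizer, truncation or Rademacher complexity. It also shows that $\cO(Wd\,\epsilon^{-2}\log(2/\delta))$ samples suffice. As in the original argument, the guarantee concerns runs that stay in the class of bounded-weight networks. The Wasserstein bound follows with a constant factor in front of the approximation error. The original statement omits this factor, and we give a counterexample to that form.
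\end{abstract}

\section{Introduction}

Flow matching \citep{lipman2023} generates data by moving Gaussian noise along an ordinary differential equation (ODE) whose velocity field is fitted by least squares. Many statistical analyses of the method study the empirical risk minimizer (ERM). \citet{gaur2025} study instead the output of stochastic gradient descent (SGD). They compare this output with the ERM, and the ERM with the population minimizer, using truncation, Rademacher complexity and quadratic growth.

Their algorithm uses each sample once, so it already performs stochastic descent on the population loss. This raises a question:

\begin{quote}
\emph{Can the sample complexity bound, with its logarithmic dependence on the confidence level, be read directly from the descent inequality?}
\end{quote}

The logarithm is the main issue. The usual bound in expectation gives a sample size proportional to $1/\delta$, and bounded gradient variance does not yield $\log(1/\delta)$. We observe that the Gaussian path and the Lipschitz assumption on the network make the gradients sub-Gaussian. The descent inequality can then be summed along the trajectory, and each of the two random sums that appear has an exponential moment of at most $2$.

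Our contributions are the following.
\begin{itemize}
\item \textbf{A short proof.} We prove Theorem~4.1 of \citet{gaur2025}, read as in Section~\ref{sec:prelim}, for all $\epsilon>0$ and $\delta\in(0,1)$. Beyond calculus, we use only the inequalities of Jensen, Markov and Gr\"onwall.
\item \textbf{A smaller sample size.} The same argument replaces $W^{2D-2}d^2\epsilon^{-4}$ by $Wd\,\epsilon^{-2}$. In both bounds, the constants in the assumptions are treated as fixed.
\item \textbf{Limits of the printed statement.} Two examples show that it fails without a bound on the weights during training, and that its Wasserstein bound needs a constant factor. The proof does not rely on these examples.
\end{itemize}

\subsection{Related Work}

\textbf{Guarantees for Flow Matching.} \citet{albergo2023} and \citet{benton2024} bound the Wasserstein error by the velocity error, and the first half of Lemma~\ref{lem:flow} is a version of their Gr\"onwall estimate. \citet{zhou2025} and \citet{sahoo2026} obtain statistical rates assuming access to the ERM. A later paper by the authors of the theorem \citep{gaur2026} treats a different algorithm, projected SGD on a stored dataset, by truncation and covering numbers. It uses $\widetilde\cO(\epsilon^{-4})$ samples, and its guarantee is in expectation over the optimizer's randomness. We do not address that setting.

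\textbf{High-Probability Bounds for SGD.} The rate in Lemma~\ref{lem:sgd} is known. The closest result is due to \citet{madden2024}, who obtain it for a particular step-size schedule under the weaker hypothesis that the centered noise has sub-Gaussian norm. They propagate a moment generating function through the iteration with the help of an auxiliary sequence. \citet{kar2026} and \citet{sarkar2026} treat Markovian noise, and \citet{zhu2026} simplify the analysis by changing to a batched algorithm. In our setting the whole gradient is sub-Gaussian, and one summation suffices for the unmodified algorithm.

The devices in that summation are also known. The quadratic weights come from the proof in expectation by \citet{karimi2016}. Our handling of exponential moments follows \citet{nemirovski2009}. Offsetting the fluctuations of a martingale against the descent term appears in \citet{li2020} and \citet{liu2023}.

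\section{Preliminaries and Problem Formulation}
\label{sec:prelim}

\paragraph{Gaussian probability path.}
Let $\pi_0=\mathcal N(0,I_d)$, and let the data distribution $\pi_1$ be supported in $[0,1]^d$. A sample consists of independent $\xi\sim\pi_0$, $z\sim\pi_1$ and $t\sim U[0,1]$. The path $X_t=tz+(1-t)\xi$ has velocity $u_t(X_t,z)=(z-X_t)/(1-t)=z-\xi$. For a network $u^\theta$, define the residual, the loss and the one-sample gradient by
\[
r_\theta(t)=u^\theta(X_t,t,z)-z+\xi,\qquad
\cL(\theta)=\E\|r_\theta(t)\|^2,\qquad
g(\theta)=\nabla_\theta\|r_\theta(t)\|^2 .
\]
The generated distribution $\hat\pi_1$ is the law of $Y_1$, where $\dot Y_t=u^\theta(Y_t,t,z)$ and $Y_0=\xi$. A network used for sampling ignores $z$. We allow this input because \citet{gaur2025} do.

\paragraph{Network and training.}
The parameters range over a convex set $\Theta$ on which the weights are bounded by $B$ in absolute value. Write $\theta=(w,A)$ and
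\[
u^\theta(x,t,z)=A\,h_w(x,t,z),
\]
where $A\in\R^{d\times(W+1)}$ is the output layer and $h_w$ is the last hidden layer with a constant $1$ appended. Other parametrizations are discussed in Appendix~\ref{app:other}. From a fixed $\theta_0\in\Theta$, SGD computes
\[
\theta_i=\theta_{i-1}-\eta_i g_i,\qquad \eta_i=\frac{\alpha}{i+\gamma},\qquad i=1,\dots,n,
\]
where $g_i$ is $g(\theta_{i-1})$ evaluated at the $i$th of $n$ independent samples.

\paragraph{The result of \citet{gaur2025}.}
Suppose that the assumptions of Section~\ref{sec:approach} hold, that the gradient variance is bounded, and that $\alpha\mu>1$ and $\gamma>\alpha\kappa$. Their Theorem~4.1 asserts that if
\begin{equation}\label{eq:their-n}
n=\Omega\big(W^{2D-2}d^2\epsilon^{-4}\log(2/\delta)\big),
\end{equation}
then $\cL(\theta_n)\le\epsilon^2+\ea$ and $W_2(\hat\pi_1,\pi_1)\le\cO(\epsilon)+\ea$ with probability at least $1-4\delta$. Three points about this statement need to be settled.
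\begin{enumerate}
\item They write $z\sim\pi_0$. Since their path ends at $z$ and their proof uses that $z$ is bounded, we read this as $z\sim\pi_1$.
\item The weight bound $B$ is stated in their Lemma~D.2, which is the source of the factor $W^{2D-2}d^2$. Their assumptions are imposed on $\Theta$ and applied at every iterate, so the run is taken to stay in $\Theta$. This becomes an explicit hypothesis in \citet[Assumption~3.4]{gaur2026}. With unbounded weights the claim can fail (Appendix~\ref{app:weights}).
\item The term $\ea$ in the Wasserstein bound must be read as $\cO(\ea)$. With coefficient $1$ the claim is false (Appendix~\ref{app:constant}).
\end{enumerate}

\paragraph{Problem statement.}
Let $\mathcal S$ be the event that $\theta_0,\dots,\theta_n\in\Theta$. We bound the probability that $\mathcal S$ occurs and the conclusions fail. Under the convention $\mathbb P(\mathcal S)=1$ this is the assertion above. Our formulation also applies when the run can leave $\Theta$, as it generally can with Gaussian samples. Like \citet{gaur2025}, we do not estimate the probability of leaving.

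\section{Our Approach}
\label{sec:approach}

Put $\cL^*=\inf_\Theta\cL$ and $\Delta(\theta)=\cL(\theta)-\cL^*$. The only decomposition we use is
\[
\cL(\theta_n)=\cL^*+\Delta(\theta_n).
\]
The first term is bounded by assumption, and SGD acts directly on the second. The following hypotheses are those of \citet{gaur2025}, with the parts we do not need removed.

\begin{assumption}[Polyak--\L{}ojasiewicz (PL) condition]\label{ass:pl}
There is $\mu>0$ such that $\|\nabla\cL(\theta)\|^2\ge2\mu\Delta(\theta)$ on $\Theta$.
\end{assumption}

\begin{assumption}[Smoothness]\label{ass:smooth}
On $\Theta$, the gradient $\nabla\cL$ is $\kappa$-Lipschitz and $\E g(\theta)=\nabla\cL(\theta)$.
\end{assumption}

We omit the variance bound, which follows from Lemma~\ref{lem:tail}.

\begin{assumption}[Approximation error]\label{ass:approx}
Some $\theta\in\Theta$ has $\cL(\theta)\le\ea$.
\end{assumption}

\begin{assumption}[Regularity of the velocity field]\label{ass:lip}
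The network is $L$-Lipschitz in $\theta$: for each $\theta\in\Theta$, its Jacobian $J$ in $\theta$ exists at almost every sample and satisfies $\|J\|_{\mathrm{op}}\le L$. Each $u^\theta$ is continuous in its inputs and $L_t$-Lipschitz in $x$, where $K:=\exp\int_0^1L_t\,dt<\infty$.
\end{assumption}

The condition in $x$ is taken from Theorem~2.1 of \citet{gaur2025}, and $K$ is the constant hidden in their $\cO(\epsilon)$. It makes the learned ODE uniquely solvable in both directions of time. The condition in $\theta$ forces $D\ge2$, since without a hidden layer $J$ would contain the unbounded input $x$.

\section{Theoretical Results}

Define
\[
\rho=1-\frac1{\alpha\mu},\qquad
S=6L\sqrt d\,\big(1+LB\sqrt{W+1}\big),\qquad
C=S^2\Big(\frac\gamma\mu+\frac\alpha\rho+\frac{\kappa\alpha^2}2\Big).
\]
Thus $C=\cO(Wd)$, with a constant depending only on $\mu,\kappa,L,B,\alpha,\gamma$.

\begin{theorem}\label{thm:main}
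Suppose that Assumptions~\ref{ass:pl}--\ref{ass:lip} hold, $\alpha\mu>1$ and $\gamma\ge0$. Let $\epsilon>0$, $\delta\in(0,1)$ and
\begin{equation}\label{eq:n}
n\ge\min\Big\{\frac C{\epsilon^2},\frac{C^2}{\epsilon^4}\Big\}\log\frac2\delta .
\end{equation}
Then on $\mathcal S$, outside an event of probability at most $2\delta$,
\[
\cL(\theta_n)\le\epsilon^2+\ea
\qquad\text{and}\qquad
W_2(\hat\pi_1,\pi_1)\le K\epsilon+K\sqrt{\ea}\le K\epsilon+\frac{K^2}{\sqrt d}\,\ea .
\]
\end{theorem}

Since $C^2=\cO(W^2d^2)$ and $D\ge2$, the sample size \eqref{eq:their-n} satisfies \eqref{eq:n} for every $\epsilon>0$. The proof consists of three lemmas.

\begin{lemma}[Gradient Tails]\label{lem:tail}
For every $\theta\in\Theta$, we have $\E\exp(\|g(\theta)\|^2/S^2)\le2$. Consequently $\|\nabla\cL(\theta)\|\le S$ and $\Delta(\theta)\le S^2/(2\mu)$.
\end{lemma}

\begin{proof}
The network is linear in $A$, so $u^\theta$ equals $J$ applied to the direction $(0,A)$. Hence $\|u^\theta\|\le L\|A\|_F\le LB\sqrt{d(W+1)}$. Since $g=2J^\top r_\theta$ and $\|z\|\le\sqrt d$,
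\begin{equation}\label{eq:envelope}
\|g\|\le2L\big(\|u^\theta\|+\sqrt d+\|\xi\|\big)\le\frac S3\Big(1+\frac{\|\xi\|}{\sqrt d}\Big).
\end{equation}
Therefore $\|g\|^2/S^2\le\frac14+\frac{\|\xi\|^2}{4d}$. Jensen's inequality over the coordinates of $\xi$ gives, for a standard normal scalar $\zeta$,
\[
\E e^{\|g\|^2/S^2}\le e^{1/4}\,\E e^{\zeta^2/4}=e^{1/4}\sqrt2<2 .
\]
By Jensen's inequality again, $\|\nabla\cL\|^2\le\E\|g\|^2\le S^2$. The PL condition then bounds $\Delta$.
\end{proof}

\begin{lemma}[Excess Loss]\label{lem:sgd}
Let $\ell=\log(2/\delta)$. On $\mathcal S$, outside an event of probability at most $2\delta$, we have $\Delta(\theta_n)\le C\ell/n$.
\end{lemma}

\begin{proof}
Write $\Delta_i=\Delta(\theta_i)$, $G_i=\nabla\cL(\theta_{i-1})$ and $N=n+\gamma$. If an iterate leaves $\Theta$, set $g_i=G_i=0$ at all later steps. This changes nothing on $\mathcal S$. Let $\E_i$ denote expectation given the first $i-1$ samples. Then $\E_ig_i=G_i$, and Lemma~\ref{lem:tail} gives $\|G_i\|\le S$ and $\E_ie^{\|g_i\|^2/S^2}\le2$ for all $i$.

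\emph{Telescoping.} On $\mathcal S$, with $k=i+\gamma$, smoothness and the PL condition give, respectively,
\begin{align*}
k^2\Delta_i&\le k^2\Delta_{i-1}-\alpha k\langle G_i,g_i\rangle+\tfrac12\kappa\alpha^2\|g_i\|^2,\\
k^2\Delta_{i-1}&\le(k-1)^2\Delta_{i-1}+2k\Delta_{i-1}\le(k-1)^2\Delta_{i-1}+\alpha k(1-\rho)\|G_i\|^2 .
\end{align*}
Combine the two lines and sum over $i$ to obtain
\begin{equation}\label{eq:sum}
N^2\Delta_n\le\gamma^2\Delta_0+\frac{\alpha NS^2}{\rho}\,U+\frac{\kappa\alpha^2nS^2}{2}\,V,
\end{equation}
where
\[
U=\sum_{i=1}^ns_i\Big((1-\rho)\|G_i\|^2-\langle G_i,g_i\rangle\Big),\qquad
s_i=\frac{\rho\,(i+\gamma)}{NS^2},\qquad
V=\frac1n\sum_{i=1}^n\frac{\|g_i\|^2}{S^2}.
\]

\emph{Exponential moments.} Convexity of the exponential gives $\E e^V\le2$. For $U$ we use $e^y\le y+e^{y^2}$, which is clear for $y\ge1$ and follows from $e^y\le1+y+y^2$ for $y\le1$. Put $\tau=s_i^2S^2\|G_i\|^2$. Since $s_i\le\rho/S^2$, we have $\tau\le\rho s_i\|G_i\|^2\le1$. Jensen's inequality then gives $\E_ie^{\tau\|g_i\|^2/S^2}\le2^\tau\le1+\tau$. Hence
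\[
\E_ie^{-s_i\langle G_i,g_i\rangle}
\le-s_i\|G_i\|^2+\E_ie^{\tau\|g_i\|^2/S^2}
\le1-(1-\rho)s_i\|G_i\|^2
\le e^{-(1-\rho)s_i\|G_i\|^2}.
\]
Each factor of $e^U$ thus has conditional mean at most $1$, so $\E e^U\le1$.

By Markov's inequality, $U\le\ell$ and $V\le\ell$ except with probability at most $3e^{-\ell}<2\delta$. Also $\Delta_0\le S^2/(2\mu)\le S^2\ell/\mu$. Substituting in \eqref{eq:sum} and using $\gamma,n\le N$ gives $\Delta_n\le C\ell/N\le C\ell/n$.
\end{proof}

\begin{lemma}[Flow Error]\label{lem:flow}
For every $\theta\in\Theta$, both $W_2(\hat\pi_1,\pi_1)$ and $\sqrt d$ are at most $K\sqrt{\cL(\theta)}$.
\end{lemma}

\begin{proof}
Fix $\xi$ and $z$. Any solution of $\dot y_t=u^\theta(y_t,t,z)$ satisfies
\[
\|\dot y_t-\dot X_t\|\le L_t\|y_t-X_t\|+\|r_\theta(t)\| .
\]
If $y$ and $X$ agree at one end of $[0,1]$, Gr\"onwall's inequality bounds their distance at the other end by $K\int_0^1\|r_\theta(t)\|\,dt$. The mean square of this bound is at most $K^2\cL(\theta)$.

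The solution with $y_0=\xi$ gives $W_2(\hat\pi_1,\pi_1)^2\le\E\|Y_1-z\|^2\le K^2\cL(\theta)$. The solution with $y_1=z$ depends only on $z$, so it is independent of $\xi$. It gives $d\le\E\|y_0-\xi\|^2\le K^2\cL(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemma~\ref{lem:sgd}. Lemma~\ref{lem:tail} also gives $\Delta(\theta_n)\le S^2/(2\mu)\le C$. Hence, by \eqref{eq:n},
\begin{equation}\label{eq:excess}
\Delta(\theta_n)\le C\min\{1,\ell/n\}\le C\min\big\{\ell/n,\sqrt{\ell/n}\big\}\le\epsilon^2 .
\end{equation}
Since $\cL^*\le\ea$, we get $\cL(\theta_n)\le\epsilon^2+\ea$. Lemma~\ref{lem:flow} at $\theta_n$ gives $W_2(\hat\pi_1,\pi_1)\le K\epsilon+K\sqrt{\ea}$. At the parameter of Assumption~\ref{ass:approx}, the same lemma gives $\sqrt d\le K\sqrt{\ea}$, so $K\sqrt{\ea}\le K^2\ea/\sqrt d$.
\end{proof}

\paragraph{The marginal velocity field.}
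The inequality $\sqrt d\le K\sqrt{\ea}$ also shows a limitation of the theorem. When the error is measured against the conditional velocity, the Wasserstein bound cannot be small. For networks that ignore $z$, one can instead use $\bar\cL(\theta)=\E\|u^\theta(X_t,t)-\bar u(X_t,t)\|^2$, where $\bar u(X_t,t)=\E[z-\xi\mid X_t,t]$. By orthogonality, $\cL-\bar\cL$ is constant, so \eqref{eq:excess} also reads
\[
\bar\cL(\theta_n)\le\epsilon^2+\inf_\Theta\bar\cL .
\]
Suppose that both fields have unique, continuously differentiable flows, and that $u^\theta$ is differentiable and $L_t$-Lipschitz in $x$. Theorem~1 of \citet{benton2024} then states that $W_2(\hat\pi_1,\pi_1)\le K\bar\cL(\theta)^{1/2}$. With the same sample size, this gives $W_2(\hat\pi_1,\pi_1)\le K\epsilon+K(\inf_\Theta\bar\cL)^{1/2}$.

\section{Conclusion}

When each sample is used once, the flow matching guarantee of \citet{gaur2025} needs no generalization bound. The hypotheses make the gradients sub-Gaussian, and summing the descent inequality gives excess loss $\cO(Wd\log(2/\delta)/n)$. Verifying the PL condition for a given architecture, and showing that training stays in the region where it holds, remain separate problems.

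\appendix
\section*{Appendix}

Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\section{Two Examples}

Both examples have $d=1$ and train a single bias $\theta\in\Theta=\R$, with the other weights fixed. They satisfy Assumptions~\ref{ass:pl}--\ref{ass:lip} and have bounded gradient variance.

\subsection{The Wasserstein bound needs a constant factor}
\label{app:constant}

Let $\pi_1=U[0,1]$ and $u^\theta=2x+\theta$, which two ReLU units can represent. Then
\[
r_\theta(t)=\theta+(2t-1)z+(3-2t)\xi,\qquad \cL(\theta)=\theta^2+\tfrac{40}9 .
\]
The assumptions hold with $\mu=\kappa=2$, $L=1$, $K=e^2$ and $\ea=40/9$, and the gradient variance does not depend on $\theta$. For every $\theta$, the variable $Y_1$ has standard deviation $e^2$. Hence $W_2(\hat\pi_1,\pi_1)\ge e^2-1/\sqrt{12}>\ea+2$. No parameter satisfies $W_2(\hat\pi_1,\pi_1)\le\cO(\epsilon)+\ea$ once $\epsilon$ is small.

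\subsection{The theorem can fail with unbounded weights}
\label{app:weights}

This example is in the spirit of the lower bounds for multiplicative noise of \citet{chen2023}. Let $z$ have the Lipschitz density $f(z)=6z(1-z)$ on $[0,1]$. For a small constant $c\in(0,1/4]$, put
\[
F=\bigcup_{j\ge1}\Big[\frac j2,\frac j2+\frac c{j^2}\Big],\qquad
\psi(y)=|F\cap(-\infty,y]|\in[0,\tfrac12],\qquad
\varphi(y)=y-\psi(y).
\]
The activation $\varphi$ is $1$-Lipschitz and vanishes at $0$. For $u^\theta=\varphi(z+\theta)$ we have $L=K=1$ and
\[
r_\theta=\theta-\psi(z+\theta)+\xi,\qquad
g=2r_\theta\mathbf 1_{\{z+\theta\notin F\}},\qquad
\cL(\theta)=1+\theta^2-2\theta\Psi_1(\theta)+\Psi_2(\theta),
\]
where $\Psi_p(\theta)=\int\psi(y)^pf(y-\theta)\,dy$.

Note that $|F\cap[\theta,\theta+1]|=\cO(c/(1+\theta^2))$. The same bound holds for $\mathbb P(z+\theta\in F)$. It also holds for $|\Psi_p'|$ and $|\Psi_p''|$, as one sees by placing the first derivative on $\psi^p$ and the second on $f$. It follows that $\cL''=2+\cO(c)$ and $\E(g-2\theta)^2=\cO(1)$. For small $c$, the assumptions therefore hold with $\mu=3/2$, $\kappa=3$ and $\ea=5/4\ge\cL(0)$. Moreover, $\mathbb P(z+\theta\in F)=\Omega(\theta^{-2})$ for $\theta\ge1$, since $[\theta+\frac14,\theta+\frac34]$ contains a point $j/2$.

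Take $\alpha=1$, $\gamma=4$, $\theta_0=0$ and $n=m^5$. With probability at least $e^{-\cO(m^4)}$, the first Gaussian sample puts $\theta_1$ in $[6m^2,6m^2+1]$. Given this, the gradients $g_2,\dots,g_{m^4}$ all vanish with probability at least $e^{-\cO(m^4\log m)}$. The later steps satisfy
\[
|\theta_i|\ge(1-2\eta_i)|\theta_{i-1}|-2\eta_i(1+|\xi_i|),
\qquad
\prod_{i=m^4+1}^{n}(1-2\eta_i)=\frac{(m^4+3)(m^4+4)}{(n+3)(n+4)}\ge\frac1{m^2}.
\]
Thus $|\theta_n|\ge6-Z$, where $Z$ is a combination of the variables $1+|\xi_i|$, $i>m^4$, with deterministic nonnegative weights of sum at most $1$. Since $\E Z\le2$, we have $Z\le4$ with probability at least $1/2$, independently of the earlier steps. In that case $|\theta_n|\ge2$, and $\cL(\theta_n)\ge13/4>1+\ea$.

For $\epsilon=1$, the failure probability is therefore at least $e^{-o(n)}$. A guarantee at the sample size \eqref{eq:their-n} would make it at most $e^{-\Omega(n)}$.

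\section{Other Parametrizations}
\label{app:other}

The form of the network enters only through \eqref{eq:envelope}.

Suppose that the output layer is followed by an activation vanishing at $0$, and that $\Theta$ contains $(w,0)$ whenever it contains $(w,A)$, as the box of all weights bounded by $B$ does. The Lipschitz condition between these two points gives $\|u^\theta\|\le L\|A\|_F$. Theorem~\ref{thm:main} then holds unchanged.

Suppose instead that the weights depend on $\theta$ in any way compatible with Assumption~\ref{ass:lip}, for example with frozen or tied layers. Assume that they are bounded by $B$, and that the activation is $1$-Lipschitz and vanishes at $0$. Each unit of the first layer is bounded by $B(1+\|(X_t,t,z)\|_1)=\cO(d+\sqrt d\,\|\xi\|)$. Each further layer turns a bound $M$ on its inputs into the bound $B(1+WM)$. Hence \eqref{eq:envelope} holds with $S=\cO(W^{D-1}d^{3/2})$, where the constant depends on $L$, $B$ and $D$. Theorem~\ref{thm:main} holds with this $S$, so $\cO(W^{2D-2}d^3\epsilon^{-2}\log(2/\delta))$ samples suffice. This is within \eqref{eq:their-n} whenever $\epsilon\le d^{-1/2}$.

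\end{document}
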